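# A Short Proof of the Lei–Bickel Bound for the Nonlinear Ensemble Adjustment Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider one update of the first order nonlinear ensemble adjustment filter, applied to an i.i.d. forecast ensemble. Under boundedness and Lipschitz conditions on the likelihood and a positive forecast density, Lei and Bickel bounded its almost sure large-ensemble error on Borel sets with Lebesgue-null boundary. Their proof relies on maximal inequalities for empirical processes.

We prove the same bound from the strong law of large numbers and a symmetry argument that reduces the ensemble to a single particle. The proof is self-contained and identifies the limit of the ensemble. It needs only that the forecast has a density and that Bayes' formula defines a posterior with a finite mean at every value of the observation.

## 1 Introduction

In a state space model, a hidden Markov chain $\{X_t\}$ in $\mathbb R^p$ is seen through observations $\{Y_t\}$ in $\mathbb R^q$, with

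$$(Y_t\mid X_t=x)\sim g(\cdot\,;x). \tag{1}$$

An ensemble filter represents the forecast distribution of $X_t$ by $n$ particles and revises them when $Y_t$ arrives. The ensemble Kalman filter (EnKF, [3]) moves the particles by an affine map, whereas the particle filter [4] reweights them. The nonlinear ensemble adjustment filter (NLEAF) of Lei and Bickel [8, 9] moves the particles by amounts computed from importance weights.

The main theorem of [8] concerns one update of the first order NLEAF. Under the conditions recalled in Section 2.3, it bounds the asymptotic error of the updated ensemble by a number $\eta$, which measures how much the centered posterior changes with the observation. The difficulty is that an estimated posterior mean is evaluated at $n$ random points, each dependent on the sample that produced the estimate. In [8] this is handled by controlling the estimate uniformly on compact sets, using empirical process theory [11, 13].

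In this paper we show that uniform control is unnecessary. The strong law gives convergence of the first particle. Since the algorithm treats all particles alike, the fraction of particles that behave badly must then tend to zero. This proves the theorem of [8] in full, without its Lipschitz condition and with its boundedness condition weakened to integrability. We know of no earlier proof of the theorem along these lines.

The ingredients have precedents. The comparison with ideal i.i.d. particles is taken from [8], and is also used for the EnKF in [7, 10]. The closest work in method is that of Mandel, Cobb and Beezley [10], who use exchangeability to pass from $L^2$ convergence of one EnKF particle to convergence in probability of ensemble averages. We need an almost sure version of this passage. We obtain it by running the classical proof of Doob's maximal inequality [2] backward in time. That step is a special case of the dominated convergence theorem for conditional expectations, known as Hunt's lemma (see [1]), but we prove it directly. Strong laws for row-wise exchangeable arrays are studied in [12]. More recently, Jorgensen, Baptista, Hoffmann and Marzouk [6] obtained Wasserstein rates over several time steps for a class of transport filters, under Lipschitz and tail conditions that we do not impose.

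Section 2 recalls the algorithm and the theorem of [8]. Section 3 explains the idea and states the results, and Section 4 concludes. The entire proof of the main theorem is in Appendix A.1.

## 2 Background of the NLEAF

### 2.1 A single update

We fix a time step and omit its index. Let $X$ have the forecast distribution, and let $Y$ be generated from $X$ by (1), with $g$ jointly measurable. We write $y$ for the actual observation, which is fixed throughout, and $z$ for a generic point of $\mathbb R^q$. The density of $Y$, the posterior and the posterior mean are

$$b(z)=E\,g(z;X),\qquad F(A|z)=\frac{E[\mathbf 1_A(X)\,g(z;X)]}{b(z)},\qquad m(z)=\frac{E[X\,g(z;X)]}{b(z)}.$$

Let $Q_z$ be the posterior $F(\cdot|z)$ translated by $-m(z)$, and put

$$\eta=\sup_{z,z'}\mathrm{TV}(Q_z,Q_{z'}),\qquad\text{where}\quad \mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|.$$

In [8], $X$, $F$ and $m$ are denoted by $X_f$, $F_u$ and $m_1$.

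### 2.2 The first order NLEAF [8]

Let $(x_i,y_i)$, $i\ge1$, be i.i.d. copies of $(X,Y)$. The ensemble of size $n$ uses the first $n$ pairs.

**The update**

1. Estimate the posterior mean function by
$$\hat m_n(z)=\frac{\sum_{j=1}^n x_j\,g(z;x_j)}{\sum_{j=1}^n g(z;x_j)},$$
with the value $0$ if the denominator vanishes.

2. For $i=1,\dots,n$, move $x_i$ to
$$u_{n,i}=\hat m_n(y)+x_i-\hat m_n(y_i).$$

3. Approximate $F(A|y)$ by $\hat F_n(A|y)=\frac1n\sum_{i=1}^n\mathbf 1_A(u_{n,i})$.

### 2.3 The Lei–Bickel bound

The conditions of [8] are as follows.

**(A0)** $X$ has a strictly positive Lebesgue density.

**(A1)** $g$ is strictly positive and bounded, and $|x|\,g(z;x)$ is bounded on $\{x\in\mathbb R^p,\ z\in K\}$ for each compact $K$.

**(A2)** For each compact $K$ there is a function $v_K$ with $Ev_K^2(X)<\infty$ such that $g(z;x)$ and $x\,g(z;x)$ are Lipschitz in $z\in K$ with constant $v_K(x)$.

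Let $\lambda$ denote Lebesgue measure. Theorem 1 of [8] asserts that under (A0)–(A2), for each $y$ and each Borel set $A$ with $\lambda(\partial A)=0$,

$$\limsup_{n\to\infty}\big|\hat F_n(A|y)-F(A|y)\big|\le\eta\quad\text{a.s.} \tag{2}$$

Table 1 lists the main devices in its proof and what takes their place here.

**Table 1:** The two proofs of (2).

| Task | In [8] | In Appendix A.1 |
|---|---|---|
| Control $\hat m_n$ | uniformly, by empirical process inequalities | at two points, by the strong law |
| Handle large $y_i$ | truncation to a compact set | not needed |
| Handle $\partial A$ | shrinking and enlarging $A$ | $\mathbf 1_A$ is locally constant off $\partial A$ |
| Obtain an a.s. bound | exponential bounds for four events, then Borel–Cantelli | one symmetry inequality and the strong law |

## 3 The large-ensemble limit

### 3.1 A one-particle perspective

If $m$ were known, the update would produce the i.i.d. particles

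$$u_i=m(y)+x_i-m(y_i).$$

Denote their common law by $G(\cdot|y)$. It is a mixture of the centered posteriors $Q_z$, translated by $m(y)$, so it lies within $\eta$ of $F(\cdot|y)$. It remains to compare $u_{n,i}$ with $u_i$.

For $i=1$ this is easy, because $y_1$ is independent of every term of $\hat m_n$ except one. Now suppose that, at some ensemble size, more than a fraction $\epsilon$ of the particles are misplaced. By symmetry, the first particle is among them with conditional probability at least $\epsilon$. Since the first particle is almost surely misplaced only finitely often, such sizes should not recur. Inequality (6) in the appendix makes this precise.

### 3.2 The main theorem

Our only condition on the likelihood is that the quantities in Section 2.1 are well defined.

**(B)** $\ 0<E[(1+|X|)\,g(z;X)]<\infty$ for every $z\in\mathbb R^q$.

Taking $K=\{z\}$ shows that (A1) implies (B). Part (c) below therefore contains Theorem 1 of [8].

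**Theorem 1.** *Assume (B). Fix $y\in\mathbb R^q$ and a Borel set $A\subseteq\mathbb R^p$, and let $\hat F_n$ be as in Section 2.2.*

*(a) If $G(\partial A|y)=0$, then $\hat F_n(A|y)\to G(A|y)$ a.s.*

*(b) $|G(A|y)-F(A|y)|\le\eta$.*

*(c) If $X$ has a Lebesgue density and $\lambda(\partial A)=0$, then (2) holds.*

The two corollaries of [8] follow as well.

**Corollary 2.** *Under (B), $\hat m_n(y)\to m(y)$ a.s. for each $y$.*

**Corollary 3.** *Let $X$ be Gaussian and $Y=HX+e$, where $H$ is any $q\times p$ matrix and $e\sim N(0,R)$ is independent of $X$, with $R$ positive definite. Then for each $y$, almost surely, $\hat F_n(\cdot|y)$ converges weakly to $F(\cdot|y)$.*

Corollary 3 includes partially observed states, for which (A1) fails: if $Hv=0$ with $v\ne0$, then $|tv|\,g(z;tv)=|tv|\,g(z;0)$ is unbounded in $t$.

### 3.3 Ensembles that are not nested

Theorem 1 is a strong law in the usual sense, along one i.i.d. sequence. The proof in [8] also produces summable error probabilities, which allow a fresh ensemble for each $n$. This feature can be recovered without (A2) or empirical processes. The following supplement is not used in the proof of Theorem 1.

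**Proposition 4.** *Assume (A1). Fix $y$ and a Borel set $A$ with $G(\partial A|y)=0$. For each $\delta>0$ there are $C,c>0$ such that, for all $n$,*

$$P\big(|\hat F_n(A|y)-G(A|y)|>\delta\big)\le Ce^{-cn}.$$

By the Borel–Cantelli lemma, under (A1) the conclusions of Theorem 1 thus hold however the i.i.d. ensembles of different sizes are coupled.

## 4 Conclusion

The Lei–Bickel bound rests on two facts: one particle converges, and the update is symmetric in the particles. Neither requires continuity of the likelihood. Under (B) the ensemble has the limit $G(\cdot|y)$, and $\eta$ enters only in comparing this limit with the posterior.

Like the theorem of [8], our results concern a single update in fixed dimension. Repeated updates, where the forecast particles are no longer independent, are not treated here.

## A Proofs

### A.1 Proof of Theorem 1

For part (a), suppose $G(\partial A|y)=0$, and define

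$$B_{n,i}=\{\mathbf 1_A(u_{n,i})\ne\mathbf 1_A(u_i)\},\qquad D_n=\frac1n\sum_{i=1}^n\mathbf 1_{B_{n,i}}.$$

Then

$$\Big|\hat F_n(A|y)-\frac1n\sum_{i=1}^n\mathbf 1_A(u_i)\Big|\le D_n. \tag{3}$$

The average in (3) tends a.s. to $G(A|y)$ by the strong law, so it suffices to show that $D_n\to0$ a.s.

**Step 1: the first particle.** For each fixed $z$, condition (B) and the strong law give, almost surely,

$$\frac1n\sum_{j=2}^n g(z;x_j)\to b(z)>0,\qquad \frac1n\sum_{j=2}^n x_j\,g(z;x_j)\to b(z)m(z). \tag{4}$$

Since $y_1$ is independent of $(x_j)_{j\ge2}$, Fubini's theorem shows that (4) also holds a.s. with $z=y_1$. Restoring the term $j=1$ changes neither limit. Hence $\hat m_n(y)\to m(y)$ and $\hat m_n(y_1)\to m(y_1)$, and so $u_{n,1}\to u_1$ a.s.

Almost surely $u_1\notin\partial A$, in which case $\mathbf 1_A$ is constant near $u_1$. Thus a.s. only finitely many of the events $B_{n,1}$ occur, that is,

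$$P\Big(\bigcup_{n\ge N}B_{n,1}\Big)\to0\quad\text{as }N\to\infty. \tag{5}$$

**Step 2: all particles.** Fix $\epsilon>0$ and $N\le L$. For $N\le n\le L$, let $C_n$ be the event that $n$ is the *last* index in $[N,L]$ with $D_n>\epsilon$. These events are disjoint, and $C_n$ is determined by $D_n,\dots,D_L$.

For $i\le n$, swap the pairs $(x_1,y_1)$ and $(x_i,y_i)$. This preserves the law of the sample and interchanges $B_{n,1}$ and $B_{n,i}$. For every $k\ge n$ it leaves $\hat m_k$, and hence $D_k$, unchanged, so it leaves $C_n$ unchanged. Therefore $P(B_{n,i}\cap C_n)=P(B_{n,1}\cap C_n)$. Averaging over $i$ gives

$$\epsilon P(C_n)\le E[D_n\mathbf 1_{C_n}]=P(B_{n,1}\cap C_n).$$

Summing over $n$ and letting $L\to\infty$, we obtain

$$\epsilon\,P\Big(\sup_{n\ge N}D_n>\epsilon\Big)\le P\Big(\bigcup_{n\ge N}B_{n,1}\Big). \tag{6}$$

By (5) and (6), $D_n\to0$ a.s. This proves (a).

**Step 3: the limit law.** For any Borel set $S$, conditioning on $y_1$ gives

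$$G(S|y)=\int Q_z\big(S-m(y)\big)\,b(z)\,dz,\qquad\text{while}\quad F(S|y)=Q_y\big(S-m(y)\big).$$

Since $b$ is a probability density, taking $S=A$ proves (b). If $X$ has a Lebesgue density, so does every $Q_z$. Taking $S=\partial A$ then shows that $\lambda(\partial A)=0$ implies $G(\partial A|y)=0$, and (c) follows from (a) and (b). ∎

### A.2 Proofs of Corollaries 2 and 3

Corollary 2 is (4) at $z=y$, with the term $j=1$ restored.

In Corollary 3, $g$ is positive and bounded and $E|X|<\infty$, so (B) holds. The posterior is Gaussian with a covariance that does not depend on $z$. Hence $\eta=0$, and $G(\cdot|y)=F(\cdot|y)$ by Theorem 1(b).

Choose a countable dense set $T\subset\mathbb R$ containing no atom of any coordinate marginal of $F(\cdot|y)$. Apply Theorem 1(a) to the countably many orthants $\prod_k(-\infty,t_k]$ with $t\in T^p$. Almost surely, the distribution functions of $\hat F_n(\cdot|y)$ converge to that of $F(\cdot|y)$ on the dense set $T^p$, which implies weak convergence. ∎

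### A.3 Proof of Proposition 4

We use Hoeffding's inequality [5]: an average of $n$ independent variables, each with values in an interval of length $\ell$, exceeds its mean by more than $t$ with probability at most $\exp(-2nt^2/\ell^2)$.

For $r\ge1$ put

$$K_r=\{z:|z|\le r,\ b(z)\ge1/r\},\qquad V_i=\{y_i\notin K_r\}\cup\{\mathrm{dist}(u_i,\partial A)\le2/r\}.$$

As $r\to\infty$, the set $K_r$ increases to $\mathbb R^q$ and $V_1$ decreases to the null event $\{u_1\in\partial A\}$. Fix $r$ such that $y\in K_r$ and $P(V_1)\le\delta/3$.

By (A1), the vector $w(z;x)=(g(z;x),\,x\,g(z;x))$ is bounded uniformly over $z\in K_r$ and $x\in\mathbb R^p$. Also $b\ge1/r$ on $K_r$. So there is $t>0$ such that, for all $z\in K_r$,

$$\Big|\frac1n\sum_{j=1}^n\big(w(z;x_j)-Ew(z;X)\big)\Big|\le t\quad\Longrightarrow\quad|\hat m_n(z)-m(z)|\le\frac1r.$$

At $z=y_i\in K_r$, the term $j=i$ contributes $O(1/n)$ uniformly, and the other $x_j$ are independent of $y_i$. Applying Hoeffding's inequality to each coordinate, conditionally on $y_i$, gives

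$$P\big(y_i\in K_r,\ |\hat m_n(y_i)-m(y_i)|>1/r\big)\le C'e^{-c'n},$$

with $C',c'>0$ independent of $i$ and $n$. The same bound holds with $y$ in place of $y_i$.

Suppose none of these $n+1$ events occurs. If $V_i$ fails, then $|u_{n,i}-u_i|\le2/r<\mathrm{dist}(u_i,\partial A)$. The segment from $u_i$ to $u_{n,i}$ then misses $\partial A$, so $B_{n,i}$ fails. Hence $D_n\le\frac1n\sum_i\mathbf 1_{V_i}$.

By Hoeffding's inequality again, outside an event of probability at most $3e^{-2n\delta^2/9}$,

$$\frac1n\sum_{i=1}^n\mathbf 1_{V_i}\le\frac{2\delta}3\qquad\text{and}\qquad\Big|\frac1n\sum_{i=1}^n\mathbf 1_A(u_i)-G(A|y)\Big|\le\frac\delta3.$$

By (3), the probability in the proposition is at most $(n+1)C'e^{-c'n}+3e^{-2n\delta^2/9}$, which is bounded by $Ce^{-cn}$ for suitable $C,c>0$. ∎
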